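# Adaptivity Saves a Factor of the Parameter Count: Minimax Preference Collection for Two-Layer Neural Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pairwise comparisons are needed to learn a policy that is $\varepsilon$-optimal at every context when the latent reward is a bias-free two-layer ReLU network of bounded norm. Contexts and arms range over Euclidean balls, and feedback follows the Bradley-Terry-Luce model. We use no kernel approximation and assume no separation between neurons. Let the network have width $w$ and input dimension $d$, and put $p=wd$. For $\varepsilon\le 1/\mathrm{poly}(p)$, the minimax number of comparisons is $\tilde\Theta(p/\varepsilon^3)$. Uniform sampling needs $\Theta(p^2\varepsilon^{-3}\log(1/\varepsilon))$ comparisons, and so does the best non-adaptive design when $w\le d$. Adaptive collection therefore saves a factor equal, up to logarithms, to the number of parameters.

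## 1 Introduction

Preference labels are costly, and a learner that chooses its own queries should need fewer of them. Active contextual dueling bandits formalize this idea (Mehta et al., 2023; Das et al., 2024). The learner repeatedly chooses a context and two arms and observes which arm wins. It must then return a policy that is good at *every* context. For linear rewards, the best worst-context gap after $T$ comparisons is $d/\sqrt T$, up to logarithms and the curvature of the link (Das et al., 2024).

Verma et al. (2025a) introduced the neural version of the problem. They linearize a very wide network and state a gap of $\tilde O((\tilde d/T)^{1/2})$, where $\tilde d$ is an effective dimension. The width must grow with $T$, and they note that $\tilde d$ may be linear in $T$. This leaves the underlying question open:

***How many comparisons does a neural reward of a given size require, and how many does adaptivity save?***

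We answer it for their architecture at depth two.

- **An optimal algorithm.** Anneal-ADB achieves gap $\tilde O((p/T)^{1/3})$ once $T\ge\mathrm{poly}(p)$ (Theorem 2).
- **A matching lower bound.** No algorithm does better, up to logarithms (Theorem 4). In particular, the exponent is $1/3$, although the class has finitely many parameters.
- **The value of adaptivity.** Uniform sampling has rate $\Theta((p^2\log T/T)^{1/3})$. For $w\le d$, no non-adaptive design improves on it (Theorems 3 and 4).

The main difficulty is the upper bound. Our lower bound shows that $p/\varepsilon^3$ comparisons are needed just to *test* whether one given policy is $\varepsilon$-optimal. The usual passage from testing to learning multiplies this cost by the log-covering number of the class, which is about $p$. We show that adaptive queries remove that factor.

The results concern the number of labels. The algorithm uses exhaustive search, and the degree of the polynomial threshold is large and has not been optimized.

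## 2 Problem Setting

**Active contextual dueling bandit.** Write $\mathbb B^j$ for the unit ball of $\mathbb R^j$. The contexts are $\mathcal C=\mathbb B^{d_1}$ and the arms are $\mathcal A=\mathbb B^{d_2}$. Their features are concatenated, so $d=d_1+d_2$. The unknown reward lies in
$$\mathcal F_w=\Big\{x\mapsto\sum_{j=1}^w\alpha_j\,\mathrm{ReLU}(u_j^\top x):\ \|u_j\|=1,\ \sum_j|\alpha_j|\le1\Big\}.$$
We assume $w\ge4$, $d_2\ge1$ and $d_1\ge\max\{8,d_2\}$. The restrictions on $w$ and $d_1$ serve the lower bounds.

**Preference model.** A query $(c,a,b)\in\mathcal C\times\mathcal A^2$ returns an independent Bernoulli label with mean $\mu(f(c,a)-f(c,b))$, where $\mu(t)=1/(1+e^{-t})$. An algorithm is *non-adaptive* if its possibly random queries do not depend on the labels. *Uniform sampling* draws the triples $(c,a,b)$ independently and uniformly from the unit sphere.

**Performance measure.** The worst sub-optimality gap of a policy $\pi:\mathcal C\to\mathcal A$ is
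$$\Delta^\pi=\sup_{c\in\mathcal C}\Big[\max_{a\in\mathcal A}f(c,a)-f(c,\pi(c))\Big].$$
We call $\pi$ *$\varepsilon$-optimal* if $\Delta^\pi\le\varepsilon$.

**Notation.** Throughout, $\xi$ is a standard Gaussian vector, $Z$ is a standard Gaussian scalar, and $P_\sigma g(x)=\mathbb E\,g(x+\sigma\xi)$. The letter $C$ denotes absolute constants that may change between lines. Put $L=\log(1/\varepsilon)$, and write $X\lessapprox Y$ for $X\le(pL)^CY$.

Except in Theorem 3, we assume $\varepsilon\le p^{-C_0}$. The absolute constant $C_0$ is chosen last, so that each bound $X\lessapprox\varepsilon^{t+0.005}$ below implies $X\le\varepsilon^t/100$.

## 3 Algorithm for Active Preference Collection

Put $n=d_1+2d_2$, $k=2w$ and $\mathbb B=\mathbb B^n$, so that $kn\le4p$. The logit $G(c,a,b)=f(c,a)-f(c,b)$ belongs to the class $\mathcal G$ of networks $\sum_{j\le k}\alpha_j\mathrm{ReLU}(u_j^\top x)$ on $\mathbb R^n$ with unit $u_j$ and $\sum_j|\alpha_j|\le2$. Every $x\in\mathbb B$ is a valid query.

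It suffices to estimate $G$ uniformly. Indeed, by homogeneity,
$$\pi(c)\in\arg\max_a\hat G\big((c,a,0)/2\big)\quad\Longrightarrow\quad\Delta^\pi\le4\sup_{\mathbb B}|\hat G-G|.\tag{1}$$

We split $G$ into a smooth part and a sum of thin ridges. The smooth part is cheap to learn. A cluster of ridges is expensive to find, but cheap to learn once found. The algorithm uses the clusters it finds to decide where to search next.

### 3.1 Reward estimation using a neural network

We use the parameters
$$\lambda=\varepsilon^{0.99},\quad h_0=\varepsilon^{1.03},\quad\zeta=\varepsilon^{1.04},\quad\tau=\varepsilon^{0.2},\quad\gamma=\varepsilon^{0.21},\quad R=nL.$$

**Fitting.** $\mathrm{Fit}(\nu,N)$ draws $N$ points from the law proportional to $\|x\|^2\nu(dx)$ and queries their normalizations $x/\|x\|$. It returns the network $\tilde G$ that minimizes the squared error between the labels and $\mu(\tilde G)$. The minimum is taken over a smallest $1/N$-net of $\mathcal G$ in the sup norm on $\mathbb B$.

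**Thin sums.** Let $\psi(t)=\mathrm{ReLU}(t)-\mathbb E\,\mathrm{ReLU}(t+\lambda Z)$. A *thin sum* is a function $\sum_j\alpha_j\psi(u_j^\top x)$ with unit $u_j$ and $\sum_j|\alpha_j|\le2$. The residual $\rho=G-P_\lambda G$ is a thin sum with the same coefficients and directions as $G$.

**Cells.** Identify a direction $u$ with $uu^\top$, and put $\mathrm{dist}(u,u')=\|uu^\top-u'u'^\top\|_F$. Partition $\mathbb R^{n\times n}$ by a uniformly shifted grid of cubes of side $\tau/n$, called *cells*. The *depth* of $u$ in a cell is the distance from $uu^\top$ to the complement of that cell.

Fix a representation of $G$. Let $V$ be the unknown set of cells containing its directions, and let $\rho_v$ be the part of $\rho$ with directions in $v$. The grid is *padded* if each direction of $G$ has depth at least $\gamma$ in its own cell.

**Local fits.** For a point $x_0$ and a positive definite matrix $M$, a *local fit* is
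$$\tilde G=\mathrm{Fit}\Big(\tfrac12\mathcal N(x_0,M^2)+\tfrac12\mathcal N(x_0,M^2+\lambda^2I),\ \lceil\varepsilon^{-2.95}\rceil\Big).$$
Given a cell $v$, divide $[0,\gamma]$ into $k+1$ equal intervals. Choose one whose interior contains none of the depths in $v$ of the directions of $\tilde G$. Let $\tilde\rho_v$ consist of those terms of $\tilde G-P_\lambda\tilde G$ whose depth is at least the right endpoint of this interval.

We use local fits in two ways.

- $\mathrm{Locate}(x)$ takes $x_0=x$ and $M=\tau I$. It returns the at most $k$ cells that contain a direction of $\tilde G$.
- $\mathrm{Learn}(v)$ takes $x_0=0$ and $M=4R(\tau u_vu_v^\top+I-u_vu_v^\top)$, where $u_v$ is a fixed direction in $v$. Among thin sums within $\zeta/2$ of $\tilde\rho_v$ on $R\mathbb B$, it returns one with the fewest terms. We call it $g_v$ and its number of terms $k_v$. The result is stored, so each cell is learned at most once.

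### 3.2 Anneal-ADB

Fix powers of two $s,m$ with $sm\le k$. Let $V_s=\{v\in V:s\le k_v<2s\}$, and define
$$A(x)=\{v\in V_s:|P_\varepsilon g_v(x)|\ge\varepsilon/m\},$$
$$A_\sigma(y)=\{v\in V_s:P_\sigma(g_v^2)(y)\ge E_\sigma\},\qquad E_\sigma=\frac{\varepsilon^3}{16sm^2\sigma}.$$
Thus $A(x)$ contains the cells that matter at $x$, and $A_\sigma(y)$ contains those visible to queries drawn from $\mathcal N(y,\sigma^2I)$. We write $A_\sigma(Y)$ for the union over $y\in Y$. The learner cannot list these sets, but it can test any learned cell for membership.

**Sampling cells.** A *$q$-sample* of a set retains each element independently with probability $q$. For $U\subseteq A_\sigma(Y)$ with a known membership test, $\mathrm{Sample}(U,Y,\sigma,q)$ works as follows.

1. Draw *probes* $(x,h)\in\mathbb R^n\times[h_0,\lambda]$ from a Poisson process with intensity
$$\frac{2qL}{E_\sigma}\sum_{y\in Y}\mathcal N(y,\sigma^2I)(dx)\,d(h^2).$$
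2. For each probe with $\|x\|\le R$, estimate $\rho(x)$ to within $h/4$, as described in Appendix A.3. *Flag* the probe if the estimate has magnitude at least $h/2$.
3. For each flagged probe, call $\mathrm{Locate}(x)$ and learn the returned cells. Such a cell is *hit* if $|g_v(x)|\ge h$.
4. Keep each hit cell of $U$ independently with probability $\min\{1,q/(1-e^{-\Lambda_v})\}$. Here $\Lambda_v$ is the intensity of $\{(x,h):|g_v(x)|\ge h\}$, which can be computed from $g_v$.

**Candidate centers.** Fix an $\varepsilon^2$-net $\mathcal X$ of $\mathbb B$ with $|\mathcal X|\le e^{3nL}$. For $\sigma\le n^{-1/2}$, let $\mathcal Y_\sigma=\mathcal X$. Otherwise draw $\lceil16nL\,e^{L^4/\sigma^2}\rceil$ points from $\mathcal N(0,\sigma^2L^{-4}I)$, and let $\mathcal Y_\sigma$ contain those of norm at most $1+\sigma\sqrt n$. This uses no labels, and
$$\log|\mathcal Y_\sigma|\le H_\sigma:=3L^4\min\{n,\sigma^{-2}\}.$$

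**Selecting centers.** $\mathrm{Cover}(U,\sigma)$ sets $r=m/L$ and $q=\min\{1,1536H_\sigma L^2/r\}$, and runs at most $L$ rounds. In round $j$ it takes a fresh $q$-sample of $U$. It then repeatedly selects any $y\in\mathcal Y_\sigma$ for which $A_\sigma(y)$ contains at least $q\theta_j$ sampled cells not covered by any earlier selection, where $\theta_j=\frac r4(1+j/L)$. It stops after a round with no selection and returns all selected centers.

> **Anneal-ADB** with parameters $\varepsilon$ and $\delta\le1/8$. Put $\sigma_i=2^{-i}$ and $\ell=\lceil\log_2k\rceil$.
>
> 1. Draw the grid. Set $G_0=\mathrm{Fit}(\mathcal N(0,I),\lceil\varepsilon^{-3}\rceil)$ and $D=\emptyset$.
> 2. For all powers of two $s,m\ge1$ with $sm\le k$:
>    - Set $Y_0=\{0\}$ and $U_0=A_1(0)$.
>    - For $i=1,\dots,\ell$, set $Y_i=\mathrm{Cover}(U_{i-1},\sigma_i)$, with samples supplied by $\mathrm{Sample}(U_{i-1},Y_{i-1},\sigma_{i-1},q)$. Set $U_i=U_{i-1}\cap A_{\sigma_i}(Y_i)$.
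>    - Add $\mathrm{Sample}(U_\ell,Y_\ell,\sigma_\ell,1)$ to $D$.
> 3. Form $\hat G=P_\lambda G_0+\sum_{v\in D}P_\varepsilon g_v$.
> 4. Run steps 1–3 independently $\lceil C\log(1/\delta)\rceil$ times. Abort a run, with estimate $0$, when it reaches $CpL^{14}\varepsilon^{-3}$ comparisons. Apply (1) to the pointwise median of the estimates.

### 3.3 Theoretical Results

Our first tool says that a short sum of ridge functions cannot be large at a point while having little energy around it. The constants do not depend on the dimension.

**Theorem 1.** *Let $g(x)=\sum_{j=1}^K\psi_j(u_j^\top x)$, where the $u_j$ are unit vectors and the Lipschitz constants of the $\psi_j$ sum to at most $B$.*

*(a) For every $x$ and $0<\eta\le\sigma$, $\ (P_\eta g(x))^2\le(K\sigma/\eta)\,P_\sigma(g^2)(x)$.*

*(b) For $\|x\|\le1$ and $0<\eta\le1/2$, $\ (P_\eta g(x))^2\le(6K/\eta)\,\mathbb Eg(\xi)^2$. Consequently,*
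$$|g(x)|\le B\eta+\sqrt{6K\,\mathbb Eg(\xi)^2/\eta}.$$

**Proof sketch.** Expand $g$ in Hermite polynomials. In each even degree, the value at the center is proportional to the trace of a matrix of rank at most $K$. The energy in that degree is the squared Frobenius norm of the same matrix. Complete proofs of all results are in Appendix A.

**Lemma 1.** *For $N\ge2$, with probability at least $1-\delta$, the network $\tilde G=\mathrm{Fit}(\nu,N)$ satisfies*
$$\int(\tilde G-G)^2d\nu\le C\,\frac{p\log N+\log(1/\delta)}N\int\|x\|^2d\nu.$$

**Lemma 2.** *If the grid is padded, each of the following holds with probability at least $1-\varepsilon^{10}$.*

*(a) For a given $x\in R\mathbb B$, $\mathrm{Locate}(x)$ returns every $v$ with $|\rho_v(x)|\ge\zeta$.*

*(b) For a given cell $v$, $|g_v-\rho_v|\le\zeta$ on $R\mathbb B$, and $k_v$ is at most the number of neurons of $G$ in $v$.*

The queries of $\mathrm{Learn}(v)$ depend only on $v$ and on fresh randomness. In the analysis we may therefore draw all $(g_v)_{v\in V}$ in advance. The next three lemmas condition on a padded grid and on these functions, assumed to satisfy Lemma 2(b). In particular, $\sum_vk_v\le k$ and $|V_s|\le k/s$. We also assume $1/(2k)\le\sigma\le1$.

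**Lemma 3.** *Suppose $|Y|\le16kL$ and every $y\in Y$ has norm at most $1+\sigma\sqrt n$. Then $\mathrm{Sample}(U,Y,\sigma,q)$ is within total variation distance $\sqrt\varepsilon$ of a $q$-sample of $U$. Its expected number of comparisons is at most*
$$C|Y|qL^3(1+n\sigma^2)/E_\sigma+\varepsilon^{-3}.$$

**Lemma 4.** *With probability at least $1-\varepsilon$, every $x\in\mathcal X$ has some $y\in\mathcal Y_\sigma$ with $A(x)\subseteq A_\sigma(y)$.*

**Lemma 5.** *Let $U\subseteq V_s$. Given exact $q$-samples, with probability at least $1-\varepsilon$, $\mathrm{Cover}(U,\sigma)$ returns a set $Y$ with $|Y|\le16|U|/r$ and*
$$\big|(U\cap A_\sigma(y))\setminus A_\sigma(Y)\big|\le r\qquad\text{for all }y\in\mathcal Y_\sigma.$$

These lemmas explain why the scale is lowered gradually. Shrinking a probe at scale $\sigma$ into the query ball inflates its cost by $1+n\sigma^2$. Choosing centers at the next scale needs a union bound of log-size $\tilde O(\min\{n,\sigma^{-2}\})$. The product is $\tilde O(n)$ at every scale, whereas passing directly from the coarsest scale to the finest would give $n^2$.

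**Theorem 2 (Adaptive collection).** *For every $f\in\mathcal F_w$, Anneal-ADB uses at most $CpL^{14}\varepsilon^{-3}\log(1/\delta)$ comparisons. With probability at least $1-\delta$, its policy satisfies $\Delta^\pi\le8L^2\varepsilon$.*

**Theorem 3 (Uniform sampling).** *For every $\varepsilon\in(0,1)$, uniform sampling with $Cp^2\varepsilon^{-3}\log(p/\varepsilon)$ comparisons yields an $\varepsilon$-optimal policy with probability at least $7/8$.*

### 3.4 Lower Bounds and the Value of Adaptivity

**Theorem 4.** *Suppose an algorithm makes at most $T$ comparisons and, for every $f\in\mathcal F_w$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta\ge7/8$. Then:*

*(a) $T\ge C^{-1}p\,\varepsilon^{-3}\log(1/\delta)$.*

*(b) If the algorithm is non-adaptive, $T\ge C^{-1}p\,d\min\{w,d\}\,\varepsilon^{-3}L$.*

*(c) If it uses uniform sampling, $T\ge C^{-1}p^2\varepsilon^{-3}L$.*

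Rescaling $\varepsilon$ by a logarithmic factor in Theorem 2 gives the following summary.

**Corollary 1.** *For $\varepsilon\le p^{-C_0}$ and success probability $7/8$, the minimax numbers of comparisons are:*

| Queries | Comparisons |
|---|---|
| Adaptive, any width | $\tilde\Theta(p/\varepsilon^3)$ |
| Uniform sampling, any width | $\Theta(p^2\log(1/\varepsilon)/\varepsilon^3)$ |
| Best non-adaptive design, $w\le d$ | $\Theta(p^2\log(1/\varepsilon)/\varepsilon^3)$ |

## 4 Related Work

**Active contextual dueling bandits.** Mehta et al. (2023) and Das et al. (2024) study the worst-context objective. The latter also give an eluder-dimension bound for general classes. Zhao and Jun (2026) study optimality in linear active preference learning.

Our problem and architecture come from Verma et al. (2025a), but we use none of their bounds. Their Theorem 1 assumes an upper bound $\Sigma_s\preceq\Sigma_{\max}$ on the feature covariances where a lower bound is needed. For example, with $z_s\equiv e_1$ and $\Sigma_{\max}=I$, the norm $\|e_2\|_{V_T^{-1}}$ does not decay.

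**Neural and kernel dueling bandits.** Verma et al. (2025b) and Oh et al. (2025) bound regret using networks whose width grows with the horizon. Kayal et al. (2025) treat kernel rewards. These results do not determine the label complexity of a network of fixed size.

**Uniform recovery of networks.** Polynomial-sample uniform recovery is impossible for a single neuron with a bias (Dong et al., 2021) and for bias-free networks of unlimited width (Dong and Ma, 2023). Berner et al. (2023) prove exponential lower bounds for networks with biases from depth three onward. These results motivate our choice of class.

Chen et al. (2021) learn arbitrary two-layer networks in Gaussian $L_2$ norm from exact queries in polynomial time. They group nearly parallel neurons and identify thin bumps as the obstacle to learning. We use both ideas. Their work does not address optimal query counts or the gain from adaptivity under noise.

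**Techniques.** The trace inequality in Theorem 1 is the one behind the Welch bound; see also Vybíral (2020). Lemma 4 adapts the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Lemma 5 is related to element sampling for set cover (Demaine et al., 2014).

## 5 Conclusion

For bias-free two-layer ReLU rewards and $T\ge\mathrm{poly}(p)$, the optimal worst-context gap is $\tilde\Theta((p/T)^{1/3})$. Adaptive collection reaches a given gap with about $p$ times fewer labels than uniform sampling. Three questions remain open here: the exact complexity at moderate accuracy, the best non-adaptive rate when $w\gg d$, and whether the adaptive rate can be attained in polynomial time.

## A Leftover Proofs

**Fact 1.** *The function $\psi$ is $\frac12$-Lipschitz, with $|\psi(t)|\le\frac\lambda2e^{-t^2/(2\lambda^2)}$ and $\int|\psi|=\lambda^2/2$. Hence every thin sum $g$ is $1$-Lipschitz and bounded by $\lambda$. If $X$ is Gaussian with any mean and covariance at least $\sigma^2I$, then*
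$$\mathbb E|g(X)|\le\frac{\lambda^2}\sigma,\qquad\mathbb E|\psi(u^\top X)\psi(u'^\top X)|\le\frac{\lambda^4}{\sigma^2\,\mathrm{dist}(u,u')}.$$

*Proof.* The first claims follow from $\psi(t)=-\mathbb E(\lambda Z-|t|)_+$. The density of $u^\top X$ is at most $1/\sigma$. The joint density of $(u^\top X,u'^\top X)$ is at most $1/(2\pi\sigma^2\sin\angle(u,u'))$, and $\mathrm{dist}(u,u')=\sqrt2\sin\angle(u,u')$. Integrating against these bounds gives both inequalities. ∎

### A.1 Proof of Theorem 1

(a) Affine substitutions preserve sums of $K$ ridge functions, so assume $x=0$ and $\sigma=1$. Expand $\psi_j=\sum_l\beta_{j,l}\mathsf h_l$ in orthonormal Hermite polynomials. Then
$$\mathbb Eg(\xi)^2=\sum_lQ_l,\qquad Q_l=\sum_{i,j}\beta_{i,l}\beta_{j,l}(u_i^\top u_j)^l\ge0.$$
The matrix $\sum_j\beta_{j,2l}\,u_j^{\otimes l}(u_j^{\otimes l})^\top$ is symmetric and has rank at most $K$. Its trace is $\sum_j\beta_{j,2l}$ and its squared Frobenius norm is $Q_{2l}$. Hence $(\sum_j\beta_{j,2l})^2\le KQ_{2l}$.

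Put $t=1-\eta^2$. The Hermite generating function gives
$$\mathbb E\,\mathsf h_{2l}(\eta Z)=(-t/2)^l\binom{2l}l^{1/2},$$
and the odd degrees have mean zero. We may take expectations term by term, because the density of $\eta Z$ is at most $1/\eta$ times that of $Z$. By Cauchy–Schwarz,
$$(P_\eta g(0))^2\le\Big(\sum_l\binom{2l}l(t/2)^{2l}\Big)K\sum_lQ_{2l}\le\frac{K\,\mathbb Eg(\xi)^2}{\sqrt{1-t^2}}\le\frac K\eta\,\mathbb Eg(\xi)^2.$$

(b) Write $x=\|x\|e$ with $e$ a unit vector. Put $\Sigma=I-\frac12ee^\top$ and $x_Z=x+\eta Ze/\sqrt2$. Then $x+\eta\xi$ has the law of $x_Z+\eta\Sigma^{1/2}\xi$. Jensen's inequality and part (a), applied conditionally on $Z$, give
$$(P_\eta g(x))^2\le(K/\eta)\,\mathbb Eg(x_Z+\Sigma^{1/2}\xi)^2.$$
The Gaussian on the right is standard on $e^\perp$. Along $e$ it has mean $\|x\|\le1$ and variance in $[1/2,5/8]$. Its density is therefore at most $\sqrt2\exp(4/3)<6$ times the standard one. The last claim follows from $|g-P_\eta g|\le B\eta$. ∎

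### A.2 Proof of Lemma 1, Theorem 3 and Lemma 2

**Lemma 1.** Discretizing coefficients and directions gives a net of size at most $(CN)^{k(n+1)}$. For $F$ in the net, let $D_F=\mathbb E(\mu(F)-\mu(G))^2$ under the query law. The excess squared loss of $F$ over $G$ is bounded by $1$ in magnitude, has mean $D_F$, and has second moment at most $4D_F$.

Put $t=p\log N+\log(1/\delta)$. By Bernstein's inequality and a union bound, with probability $1-\delta$ every empirical excess loss is within $D_F/2+Ct/N$ of $D_F$. Some $F$ has $D_F\le N^{-2}$, so $D_{\tilde G}\le Ct/N$.

Finally, $\mu'\ge0.1$ on $[-2,2]$. By homogeneity, $\int(\tilde G-G)^2d\nu$ equals $\int\|x\|^2d\nu$ times the squared error under the query law. ∎

**Theorem 3.** $\mathrm{Fit}(\mathcal N(0,I),T)$ is uniform sampling. Lemma 1 gives $\mathbb E(\tilde G-G)(\xi)^2\le Cnp\log T/T$. Apply Theorem 1(b) to $\tilde G-G$ with $K=2k$, $B=4$ and $\eta=\varepsilon/32$. For the stated $T$, the uniform error is at most $\varepsilon/4$. Now use (1). ∎

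**Lemma 2.** We first prove a claim about any local fit with $\|x_0\|\le R$ and $\tau I\preceq M\preceq4RI$. With probability at least $1-\varepsilon^{10}$, every cell $v$ whose directions all satisfy $\|Mu\|\le8R\tau$ has
$$|\tilde\rho_v-\rho_v|\le\zeta/2\quad\text{on }x_0+M\mathbb B.\tag{2}$$

Let $X=x_0+M\xi$ and $e=(G-\tilde G)-P_\lambda(G-\tilde G)$. By Jensen's inequality and Lemma 1, $\mathbb Ee(X)^2\lessapprox\varepsilon^{2.95}$ with the stated probability. Write $e=e_{\rm in}+e_{\rm out}$, where $e_{\rm in}=\rho_v-\tilde\rho_v$.

True directions have depth $0$ or at least $\gamma$ in $v$, and depth is $1$-Lipschitz. By the choice of the empty interval, the directions in $e_{\rm in}$ are at distance at least $\gamma/(k+1)$ from those in $e_{\rm out}$. Fact 1 gives
$$\mathbb Ee_{\rm in}^2\le\mathbb Ee^2+2\mathbb E|e_{\rm in}e_{\rm out}|\lessapprox\varepsilon^{2.95}+\frac{\lambda^4}{\tau^2\gamma}\lessapprox\varepsilon^{2.95}.$$
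The function $y\mapsto e_{\rm in}(x_0+My)$ has at most $2k$ ridge terms, whose Lipschitz constants sum to at most $16R\tau$. Theorem 1(b) with $\eta=\varepsilon^{0.85}$ shows that its magnitude on $\mathbb B$ is $\lessapprox\varepsilon^{1.05}$. This proves (2).

(a) With $M=\tau I$, (2) applies to every cell. If $|\rho_v(x)|\ge\zeta$, then $\tilde\rho_v\ne0$, so $v$ is returned.

(b) Every direction $u\in v$ is within $\tau$ of $u_v$ or $-u_v$, so $\|Mu\|\le8R\tau$. Let $\|x\|\le R$.

- If $|u_v^\top x|\le2R\tau$, then $x\in M\mathbb B$ and (2) applies.
- Otherwise $|u^\top x|\ge R\tau$ for every $u\in v$. Then $|\rho_v(x)|$ and $|\tilde\rho_v(x)|$ are at most $\lambda e^{-\tau^2/(2\lambda^2)}\le\zeta/4$.

Thus $\rho_v$ is one of the thin sums among which $\mathrm{Learn}$ chooses. Both claims follow. ∎

### A.3 Proof of Lemma 3

Since $E_\sigma\ge\varepsilon^3/(16k^2)$, the expected number of probes is $\lessapprox\lambda^2\varepsilon^{-3}=\varepsilon^{-1.02}$.

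**Measuring a probe.** Put $t=1+\|x\|$. A query at $x/t$ has mean $\mu(G(x)/t)$. For a second kind of query, draw a fresh $\xi$ and query $(x+\lambda\xi)/t$. If $\lambda\|\xi\|>1$, which has probability at most $n\lambda^2$, query $x/t$ instead. Since $\mathrm{Var}\,G(x+\lambda\xi)\le4\lambda^2$, Taylor expansion shows that this label has mean
$$\mu(P_\lambda G(x)/t)+O(n\lambda^2).$$

Average $CLt^2/h^2$ labels of each kind. Clip both averages to $[\mu(-2),\mu(2)]$, apply $t\mu^{-1}$, and subtract. The bias is $O(Rn\lambda^2)\le h_0/8$. By Hoeffding's inequality, the result is within $h/4$ of $\rho(x)$ with probability at least $1-\varepsilon^{10}$.

Under each $\mathcal N(y,\sigma^2I)$ we have $\mathbb Et^2\le C(1+n\sigma^2)$. Also $\int_{h_0}^\lambda h^{-2}d(h^2)\le L$. Integrating the cost against the intensity gives the first term in the lemma.

**Cost of local fits.** A correctly measured flagged probe has $h\le4|\rho(x)|$. Fact 1 gives $P_\sigma(\rho^2)(y)\le\lambda^3/\sigma$. So the expected number of flagged probes is $\lessapprox\lambda^3\varepsilon^{-3}=\varepsilon^{-0.03}$. Each triggers at most $k+1$ local fits. Their expected total cost is $\lessapprox\varepsilon^{-2.98}$, hence at most $\varepsilon^{-3}$.

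With probability at least $1-\varepsilon$, all measurements and local fits succeed. Any learned cell outside $V$ then has $g_v=0$ and is never hit.

**Distribution of the output.** Call a probe *bad* if $\|x\|>R$, or if two different cells have $|\rho_v(x)|\ge\zeta$. Under each $\mathcal N(y,\sigma^2I)$, the first event has probability at most $\varepsilon^{10}$. By padding, Fact 1 and Markov's inequality, the second has probability $\lessapprox\lambda^4/(\gamma\zeta^2)=\varepsilon^{1.67}$. The bad probes therefore have total intensity $\Lambda_{\rm bad}\lessapprox\varepsilon^{0.65}$.

Consider a good probe with $|g_v(x)|\ge h$. Then $|\rho_v(x)|\ge h-\zeta\ge\zeta$, so $v$ is the only such cell. Moreover $|\rho(x)|\ge h-k\zeta\ge3h/4$. On the success event, the probe is flagged and $v$ is located and hit.

The sets of good probes with $|g_v(x)|\ge h$ are disjoint for different $v$, so their Poisson counts are independent. The intensity of each differs from $\Lambda_v$ by at most $\Lambda_{\rm bad}$. For $v\in U$, the inequality $(g_v^2-h_0^2)_+\ge g_v^2-h_0|g_v|$ and Fact 1 give
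$$\Lambda_v\ge\frac{2qL}{E_\sigma}\Big(E_\sigma-\frac{h_0\lambda^2}\sigma\Big)\ge qL,$$
because $h_0\lambda^2=\varepsilon^{3.01}$. By concavity, $1-e^{-\Lambda_v}\ge q(1-\varepsilon)$.

Outside an event of probability $\varepsilon+\Lambda_{\rm bad}$, the output therefore agrees with a set whose inclusions are independent, each with probability within $\varepsilon+\Lambda_{\rm bad}$ of $q$. The total variation distance is at most $(k+1)(\varepsilon+\Lambda_{\rm bad})\le\sqrt\varepsilon$. ∎

### A.4 Proof of Lemma 4 and Lemma 5

**Lemma 4.** For $v\in A(x)$ and $\sigma'\in[\sigma,2\sigma]$, Theorem 1(a) gives
$$P_{\sigma'}(g_v^2)(x)\ge\frac{\varepsilon^3}{2sm^2\sigma'}\ge4E_\sigma.\tag{3}$$
If $\sigma\le n^{-1/2}$, take $y=x$. Otherwise put $t=\sigma/L^2$, fix $x$ and $v\in A(x)$, and let $F=P_\sigma(g_v^2)$.

For a unit vector $e$, we have $\partial_eF(y)=\sigma^{-1}\mathbb E[(e^\top\xi)g_v(y+\sigma\xi)^2]$. Split the expectation at $|e^\top\xi|=\sqrt{8L}$ and use $g_v^2\le1$. This gives
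$$\|\nabla F\|\le\sigma^{-1}\sqrt{8L}\,(F+\varepsilon^4).$$
Hence $\Phi(\xi)=\log(F(x+t\xi)+\varepsilon^4)$ is $1/L$-Lipschitz.

By (3) with $\sigma'^2=\sigma^2+t^2$, we have $\mathbb Ee^\Phi\ge4E_\sigma$. Gaussian concentration gives
$$\mathbb E\Phi\ge\log\mathbb Ee^\Phi-\frac1{2L^2},\qquad\mathbb P\big(\Phi<\mathbb E\Phi-\tfrac12\big)\le e^{-L^2/8}.$$
Outside the latter event, $F(x+t\xi)\ge2E_\sigma-\varepsilon^4\ge E_\sigma$.

Let $W_x=\{y:\|y\|\le1+\sigma\sqrt n,\ A(x)\subseteq A_\sigma(y)\}$. A union bound over $v$, and Markov's inequality for the norm, show that $W_x$ has probability at least $1/2$ under $\mathcal N(x,t^2I)$. The density of this law relative to $\mathcal N(0,t^2I)$ has second moment at most $e^{1/t^2}$. By Cauchy–Schwarz, $W_x$ has probability at least $\frac14e^{-1/t^2}$ under $\mathcal N(0,t^2I)$.

So $\mathcal Y_\sigma$ misses $W_x$ with probability at most $e^{-4nL}$. A union bound over $\mathcal X$ completes the proof. ∎

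**Lemma 5.** The selections in one round may overfit that round's sample. We show that the number of selections nevertheless halves in each round.

Let $S_j$ be the set selected in round $j$, and put $n_j=|S_j|$. Let $W_j\subseteq U$ be the cells uncovered before that round. Write $\hat N_j(W)$ for the number of elements of $W$ in the $j$-th sample, divided by $q$. Put $\alpha=1/(8L)$ and $\beta=r/(32L)$.

For fixed $W$, Bernstein's inequality gives $|\hat N_j(W)-|W||\le\alpha|W|+2t/(\alpha q)$ with probability at least $1-2e^{-t}$. There are at most $(i+1)e^{iH_\sigma}$ pairs $S,S'\subseteq\mathcal Y_\sigma$ of total size $i$. Take $t=3iH_\sigma$ and sum over $i\ge1$ and over the rounds. With probability at least $1-\varepsilon$, in every round and for all $S,S'$,
$$\big|\hat N_j(W)-|W|\big|\le\alpha|W|+\beta(|S|+|S'|),\quad\text{where }W=(W_j\cap A_\sigma(S))\setminus A_\sigma(S').\tag{4}$$
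When $q=1$, (4) holds trivially.

In the first round, $\theta_1n_1\le(1+\alpha)|U|+\beta n_1$, so $n_1\le8|U|/r$. For later rounds, consider
$$W=W_{j+1}\cap A_\sigma(S_{j+1})=(W_j\cap A_\sigma(S_{j+1}))\setminus A_\sigma(S_j).$$
The selection rule gives $\hat N_{j+1}(W)\ge\theta_{j+1}n_{j+1}$. No further selection was possible in round $j$, so $\hat N_j(W)\le\theta_jn_{j+1}$. Applying (4) in both rounds,
$$(\theta_{j+1}-\beta)n_{j+1}\le(1+\alpha)|W|,\qquad(1-\alpha)|W|\le(\theta_j+\beta)n_{j+1}+\beta n_j.$$
Since $(1-\alpha)/(1+\alpha)\ge1-2\alpha$, these imply
$$\big[(1-2\alpha)\theta_{j+1}-\theta_j-2\beta\big]n_{j+1}\le\beta n_j.$$
The bracket is at least $\frac r{4L}-\frac r{8L}-\frac r{16L}=2\beta$. Hence $n_{j+1}\le n_j/2$ and $|Y|\le16|U|/r$.

As $n_1\le8kL$, some round $j\le L$ has no selection. In that round, for every $y\in\mathcal Y_\sigma$, (4) gives
$$(1-\alpha)|W_j\cap A_\sigma(y)|\le r/2+\beta.$$
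This is the required bound. ∎

### A.5 Proof of Theorem 2

Consider one run, at first without the budget limit. The grid is padded except with probability $2kn^3\gamma/\tau\le0.01$. There are $O(L^4)$ calls to $\mathrm{Sample}$, and we couple each with an exact $q$-sample using Lemma 3. With probability at least $0.95$, the grid is padded, all couplings succeed, Lemma 2(b) holds for all $v\in V$, and all uses of Lemmas 4 and 5 succeed. We include in this event the bound $\mathbb E(G_0-G)(\xi)^2\lessapprox\varepsilon^3$ from Lemma 1.

**The cells that are missed.** Fix $s,m$ and $x\in\mathcal X$. For $v\in A(x)$, Theorem 1(b) gives $P_1(g_v^2)(0)\ge\varepsilon^3/(12sm^2)$. Hence $A(x)\subseteq U_0$. By Lemmas 4 and 5, each stage removes at most $m/L$ elements of $A(x)$. Since $\ell<L$ and $U_\ell\subseteq D$,
$$|A(x)\setminus D|<m.$$
This also holds when $sm>k$, because then $|V_s|<m$.

It follows that the $j$-th largest value of $|P_\varepsilon g_v(x)|$ over $v\in V_s\setminus D$ is less than $2\varepsilon/j$. Summing over $j$ and $s$,
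$$\sum_{v\in V\setminus D}|P_\varepsilon g_v(x)|\le2\varepsilon(1+\log k)(1+\log_2k)\le L^2\varepsilon.\tag{5}$$
Passing from $\mathcal X$ to $\mathbb B$ adds at most $k\varepsilon^2\le\varepsilon$.

**Accuracy.** Decompose
$$G-\hat G=P_\lambda(G-G_0)+(\rho-P_\varepsilon\rho)+P_\varepsilon\Big(\rho-\sum_{v\in V}g_v\Big)+\sum_{v\in V\setminus D}P_\varepsilon g_v.$$
On $\mathbb B$, the first three terms are each at most $\varepsilon$ in magnitude:

- The first is $\lessapprox\sqrt{\varepsilon^3/\lambda}=\varepsilon^{1.005}$, by Theorem 1(b).
- The second is at most $\varepsilon$, because the Lipschitz constants of the terms of $\rho$ sum to at most $1$.
- The third is at most $k\zeta+2k\lambda\,\mathbb P(\varepsilon\|\xi\|>R-1)$, by Lemma 2(b).

Together with (5), this gives $\sup_{\mathbb B}|G-\hat G|\le2L^2\varepsilon$.

**Number of comparisons.** Up to the first failure of the events above, $|Y_i|\le16Lk/(sm)$ for every $i$. A sample drawn at scale $\sigma$ for use in $\mathrm{Cover}$ has $q\le CH_{\sigma/2}L^3/m$. Moreover $H_{\sigma/2}(1+n\sigma^2)\le15L^4n$. By Lemma 3, its expected cost is at most
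$$C\cdot\frac{Lk}{sm}\cdot\frac{L^3}m\cdot L^3\cdot L^4n\cdot\frac{sm^2\sigma}{\varepsilon^3}+\varepsilon^{-3}=\frac{CL^{11}kn\sigma}{\varepsilon^3}+\varepsilon^{-3}.$$
The final sample has $q=1$ and $m\sigma_\ell\le1$, so it costs at most $CL^4kn\varepsilon^{-3}$ in expectation.

There are at most $L^2$ pairs $(s,m)$ and at most $L$ samples per stage, and $\sum_i\sigma_i\le2$. The expected cost up to the first failure is therefore $O(pL^{14}\varepsilon^{-3})$. By Markov's inequality, a run is both accurate and within budget with probability at least $0.9$.

By Hoeffding's inequality, a strict majority of the runs are accurate with probability at least $1-\delta$. Their pointwise median is then accurate on all of $\mathbb B$, and (1) finishes the proof. ∎

### A.6 Proof of Theorem 4

**Construction.** Put $\eta=200\varepsilon$ and
$$\mathrm{tent}(t,s)=(|s|-|t|)_+=\mathrm{ReLU}(t+s)+\mathrm{ReLU}(t-s)-2\,\mathrm{ReLU}(t).$$
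Fix an integer $1\le m\le\min\{(w-1)/3,\,d_1/4\}$. Let $J=\lfloor(w-1)/(3m)\rfloor$ and $K=mJ\ge w/8$. Write a context as $(c_1,c_2,z,z')$, where $z\in\mathbb R^m$, $z'\in\mathbb R^{d'}$ and $d'=d_1-m-2\ge d_1/2$.

Let $\Omega\subset\mathbb B^{d'}$ be $\sqrt\eta$-separated with $|\Omega|\ge\eta^{-d'/2}$. For $\Theta=(\theta_{ij})\in\Omega^{m\times J}$, define
$$\omega_{ij}^\top c=z_i-\theta_{ij}^\top z'+\tfrac jJc_2,\qquad B_\Theta(c,a)=\frac1K\sum_{i,j}\mathrm{tent}(\omega_{ij}^\top c-a_1,\ \eta c_1).$$
For an orthogonal matrix $O$, let
$$f_0(c,a)=\tfrac\eta{40}\mathrm{ReLU}(a_1),\qquad f_{\Theta,O}(c,a)=f_0(c,a)+\tfrac1{10}B_\Theta(Oc,a).$$
These networks have at most $3K+1\le w$ neurons and total weight at most $\eta/40+9/10$. They therefore lie in $\mathcal F_w$.

Call $c$ a *peak* if $(Oc)_1=1/2$ and every $\omega_{ij}^\top Oc$ vanishes. The context $O^\top e_1/2$ is always a peak. At a peak, $B_\Theta(Oc,a)=(\eta/2-|a_1|)_+$. So every $\varepsilon$-optimal arm for $f_{\Theta,O}$ has $|a_1|<\eta/2$ there. No such arm is $\varepsilon$-optimal for $f_0$.

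**Moment bounds.** Let $X$ be uniform on the sphere of radius $\sqrt{d_1}$. For $l\le3$ and $d_1\ge8$, its $l$-dimensional marginals have density at most
$$(1-\|y\|^2/d_1)_+^{(d_1-l-2)/2}\le e^{-\|y\|^2/6}.$$
Also $\int\mathrm{tent}(t,s)\,dt=s^2$ and $\int\mathrm{tent}(t,s)^2dt=2|s|^3/3$.

Let $c$ be uniform on any centered sphere of radius at most $1$. Let $\omega,\omega'\perp e_1$ have norm at least $1$, and let $t,t'$ be real. Integrating against the density bound and using homogeneity gives
$$\mathbb E\,\mathrm{tent}(\omega^\top c-t,\eta c_1)^2\le\frac{C\eta^3}{d_1},\qquad\mathbb E\big[\mathrm{tent}(\omega^\top c-t,\eta c_1)\,\mathrm{tent}(\omega'^\top c-t',\eta c_1)\big]\le\frac{C\eta^4}{d_1\|\omega\wedge\omega'\|}.\tag{6}$$
Here $\|\omega\wedge\omega'\|$ is the area of the parallelogram spanned by the two vectors. Inspecting $2\times2$ minors shows that it is at least $1/J\ge\sqrt\eta$ for different index pairs $(i,j)$. It is also at least $\sqrt\eta$ for the same index pair with different values of $\theta_{ij}$.

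For Haar-distributed $O$ and fixed $(c,a)$, (6) gives
$$\mathbb EB_\Theta(Oc,a)^2\le\frac C{d_1}\Big(\frac{\eta^3}K+\eta^{3.5}\Big)\le\frac{C\eta^3}p.$$
Bernoulli laws with logits $t,t'$ have KL divergence at most $(t-t')^2/8$. Thus, for any fixed query, the label laws under $f_0$ and $f_{\Theta,O}$ satisfy, in either order,
$$\mathbb E_O\,\mathrm{KL}\le C\eta^3/p.\tag{7}$$

**Part (a).** Fix $\Theta$, and let $\mathbb P_0$ and $\mathbb P_{\Theta,O}$ be the laws of the transcript. Under $\mathbb P_0$ the queries do not depend on $O$. By the chain rule and (7), some $O$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\Theta,O})\le CT\eta^3/p$. No policy is $\varepsilon$-optimal for both rewards. The Bretagnolle–Huber inequality therefore forces this divergence to be at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

**Part (b).** Take $m$ as large as allowed, and let $\theta_{ij}=\theta_i$. Choose greedily a code in $\Omega^m$ whose words pairwise agree in at most $m/4$ positions. It has at least $2^{-m}|\Omega|^{m/4}$ words, so its log-size is at least $md_1L/C$.

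We claim that, for a given $O$, no policy is $\varepsilon$-optimal for two codewords $\Theta\ne\Theta'$. For a uniform unit vector $e\in\mathbb R^{d'}$ and any unit $u$, we have $\mathbb P(|u^\top e|\le t)\le t\sqrt{d'}$. By a union bound, some $z'$ of norm $1/(2\sqrt{m+1})$ satisfies
$$|(\theta_i-\theta_i')^\top z'|\ge\frac{\sqrt\eta}{4m\sqrt{d'(m+1)}}\ge\eta\qquad\text{whenever }\theta_i\ne\theta_i'.$$
Define $c$ by $Oc=(1/2,0,(\theta_i^\top z')_i,z')$. This is a valid context and a peak for $\Theta$, so a good policy for $\Theta$ chooses $|a_1|<\eta/2$ there.

Under $\Theta'$, only the agreeing positions contribute at such an arm. Its reward is at most $(\eta/8+\eta^2/8)/10$, while the arm $e_1$ earns at least $\eta/40$. The difference exceeds $\varepsilon$, which proves the claim.

Now draw $\Theta$ uniformly from the code and $O$ from Haar measure. A non-adaptive design is independent of both, so (7) gives
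$$I(\Theta;\text{transcript}\mid O)\le\mathbb E\,\mathrm{KL}(\mathbb P_{\Theta,O}\|\mathbb P_0)\le CT\eta^3/p.$$
Given $O$, a successful policy determines $\Theta$. Fano's inequality yields $T\ge C^{-1}p\,md_1L/\eta^3$, and $m\ge\min\{w,d\}/C$.

**Part (c).** Take $m=1$ and $O=I$, and draw the $K$ entries of $\Theta$ independently and uniformly from $\Omega$. Let $\Theta'$ be an independent copy. The number $N$ of positions where they agree is $\mathrm{Bin}(K,1/|\Omega|)$.

Write $\mu_0$ and $\mu_\Theta$ for the mean of the label at a random query. Under uniform sampling, the direction of $c$ is uniform given $(\|c\|,a,b)$. Apply (6), using Cauchy–Schwarz for the $N$ common directions. This gives
$$\mathbb E\,\frac{(\mu_\Theta-\mu_0)(\mu_{\Theta'}-\mu_0)}{\mu_0(1-\mu_0)}\le C\Big(\frac{N\eta^3}{K^2d_1}+\eta^{3.5}\Big).$$
The samples are independent, so the mixture $\bar{\mathbb P}=\mathbb E_\Theta\mathbb P_{\Theta,I}$ satisfies
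$$1+\chi^2(\bar{\mathbb P}\|\mathbb P_0)\le e^{CT\eta^{3.5}}\Big(1+|\Omega|^{-1}e^{CT\eta^3/(K^2d_1)}\Big)^K.$$

Suppose $T$ is at most a sufficiently small constant times $K^2d_1^2L/\eta^3$. Then the inner exponential is at most $|\Omega|^{1/2}$. The right side is at most $\exp(CT\eta^{3.5}+K|\Omega|^{-1/2})\le1.1$, so $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)<1/4$.

However, the event $|\pi(e_1/2)_1|<\eta/2$ has probability at least $7/8$ under $\bar{\mathbb P}$ and at most $1/8$ under $\mathbb P_0$. This is a contradiction. ∎
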